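\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\WKLD}{\mathrm{WKLD}_f}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf A Short Proof of the Worst-Case KLD Bound for Detecting Measurement Replacement over Lossy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear Gaussian plant whose encoded measurements cross a channel with i.i.d.\ packet losses and whose input carries an i.i.d.\ watermark. An attacker substitutes an independent stationary autoregression for the packets. Mohammadi, Dey and Naha bounded from below the steady-state expected Kullback--Leibler divergence (KLD) between the attacked and nominal innovations. They assume detectability, stabilisability and a stabilising solution of the modified Riccati equation. We give a simpler proof of the same bound under these hypotheses, in which the distribution of the attacked innovation is not needed. Gibbs' inequality reduces the problem to the mean of one quadratic form, and completing one square bounds that mean. The argument also gives a bound at every time after the attack onset, is uniform in the onset, and uses only independence and the first two moments of the attack and the watermark.
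\end{abstract}

\section{INTRODUCTION}
A controller that receives its measurements by radio must cope with lost packets, with eavesdroppers and with forged data. Mohammadi, Dey and Naha~\cite{mdn} treat the three together. They encode the measurements, watermark the control input, and apply a cumulative sum (CUSUM) test to the Kalman innovation. Their main result on detection, \cite[Theorem~3]{mdn}, is a closed-form lower bound on the expected KLD per time step, called the worst-case expected KLD. It links detectability to the packet arrival probability, and through it to the transmission energy.

Under attack, the conditional mean and covariance of the innovation both depend on the random reception history. The proof in~\cite{mdn} computes them and then estimates them away. The purpose of this paper is to reach the same bound without them.

\subsection{Related Work}
\textbf{Attack Detectability.} Physical watermarking was introduced in~\cite{mo} and combined with CUSUM tests over lossless links in~\cite{salimi,naha}. The encoder of~\cite{mdn} adapts the state-secrecy codes of~\cite{tsiamis}. The only earlier proof of the bound known to us is the one in~\cite{mdn}. It derives the attacked conditional law, inserts it into the formula for the KLD of two Gaussians, decomposes the conditional mean, bounds the conditional covariance from both sides, and applies Jensen's inequality to a matrix inverse. We keep its observation that the latest watermark sample is independent of the rest of the attacked innovation.

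Lowering a KLD by ignoring the memory of the attacked signal is a known device. It is applied to the innovation sequence in \cite[Theorem~11]{weerakkody} and \cite[Proposition~2]{bai}. Related ideas are the suboptimal test of~\cite{naha} and change detection with a mismatched model~\cite{wu}. We apply the device to the packets \emph{before decoding}, whose marginal law is unaffected by the losses, the decoder and the filter.

\textbf{Filtering with Packet Losses.} Both proofs need two known bounds on the filter covariance. The upper bound in mean, and its proof by a constant gain, come from~\cite{sinopoli,schenato}. The lower bound is a comparison with the lossless filter, as in~\cite{mdn}; see also~\cite{kar}. We include short proofs and claim no novelty for these two bounds.

\subsection{Our Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~3]{mdn}, with the same constant and no added hypothesis. The five steps listed above are replaced by two: Gibbs' inequality and a completed square.
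\item The theorem supposes that the last received packet is falsified. Conditioning on this event changes the law of the reception history, a point not addressed in~\cite{mdn}. We check that it does no harm, whatever the onset.
\item The same two steps give a finite-time bound. They also allow a non-Gaussian attack and watermark with the same means, covariances and independence properties.
\end{enumerate}
The confidentiality results of~\cite{mdn} are separate statements, which we neither use nor reprove.

\subsection{Organisation of the Paper}
Sections~\ref{sec:pre} and~\ref{sec:def} recall the setting of~\cite{mdn}. Section~\ref{sec:stat} states the results and Section~\ref{sec:con} summarises them. The proofs are collected in the Appendix.

\subsection{Notation}
We write $|X|$, $\tr(X)$ and $\rho(X)$ for the determinant, trace and spectral radius, and $\preceq$ for the positive semidefinite order. The density of $\cN(0,\Sigma)$ is $\varphi_\Sigma$. The KLD of two densities is $D(f,g)=\int f\log(f/g)$. Gibbs' inequality states that $D(f,g)\ge0$~\cite{cover}.

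\section{Preliminaries: System and Threat Models}\label{sec:pre}

\subsection{Plant and Channel Model}
The state $x_t\in\mathbb{R}^n$ and the measurement $y_t\in\mathbb{R}^p$ obey
\begin{align*}
x_{t+1}&=Ax_t+B(L\hat x_{t|t}+e_t)+w_t,\\
y_t&=Cx_t+v_t,
\end{align*}
where $L$ is a fixed gain, $\hat x_{t|t}$ is the receiver's estimate and $e_t$ is the watermark. At each time $t\ge1$ a packet $\bar z_t\in\mathbb{R}^p$ enters the channel. It arrives if $\delta_t=1$ and is lost if $\delta_t=0$. The arrival probability is $\bar\delta\in(0,1]$. In~\cite{mdn} these quantities are written $\delta_t^u$ and $\bar\delta^u$.

\subsection{Attack Model}
From a deterministic time $t_a\ge1$ onwards, $\bar z_t=z_t^a$, where
\begin{equation}\label{eq:attack}
z^a_{t+1}=A_az^a_t+w^a_t,\qquad \rho(A_a)<1 .
\end{equation}
The noise $w_t^a$ has covariance $Q_a\succ0$, and $\Sigma_z\succ0$ denotes the solution of $\Sigma_z=A_a\Sigma_zA_a^\top+Q_a$.

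\begin{assumption}[Noises and receptions]\label{ass:noise}
The variables $x_0$, $z^a_{t_a}$ and all the $w_t$, $v_t$, $e_t$, $w_t^a$, $\delta_t$ are mutually independent. The state $x_0$ is Gaussian. The vectors $z^a_{t_a}$, $w_t$, $v_t$, $e_t$, $w_t^a$ are zero-mean Gaussian with covariances $\Sigma_z$, $Q\succeq0$, $R\succ0$, $\Sigma_e\succeq0$, $Q_a$, respectively.
\end{assumption}

In particular, every $z_t^a$ has mean zero and covariance $\Sigma_z$.

\section{Defence Mechanisms}\label{sec:def}

\subsection{Encoding and Decoding}
Let $\tau_t$ be the latest arrival time strictly before $t$, or $0$ if there is none, and put $k_t=t-\tau_t$. Without an attack the packet is $\bar z_t=y_t-M^{k_t}y_{\tau_t}$, for a fixed matrix $M$. Starting from the shared reference $y_0^d=y_0$, the receiver decodes each arriving packet as $y^d_t=\bar z_t+M^{k_t}y^d_{\tau_t}$.

\subsection{Estimator and Test Signal}
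The predicted state is $\hat x_{t|t-1}=(A+BL)\hat x_{t-1|t-1}+Be_{t-1}$. The innovation is therefore the raw packet plus a shift known to the receiver:
\begin{align}
\gamma_t&=\bar z_t+m_t,\label{eq:gamma}\\
m_t&=M^{k_t}y^d_{\tau_t}-C(A+BL)\hat x_{t-1|t-1}-CBe_{t-1}.\label{eq:m}
\end{align}
We define $\gamma_t$ by this formula for every $t\ge1$, although it is observed only if $\delta_t=1$. Writing $P_t$ for the prediction covariance $P_{t|t-1}$, the Kalman filter is
\begin{align}
\Gamma_t&=CP_tC^\top+R,\nonumber\\
\hat x_{t|t}&=\hat x_{t|t-1}+\delta_tP_tC^\top\Gamma_t^{-1}\gamma_t,\nonumber\\
P_{t+1}&=AP_tA^\top+Q-\delta_tAP_tC^\top\Gamma_t^{-1}CP_tA^\top.\label{eq:ric}
\end{align}
It starts from the conditional mean and covariance of $x_0$ given $y_0$. Thus $P_1\succeq0$ is deterministic, and $P_t$ is a function of $\delta_1,\dots,\delta_{t-1}$, with or without an attack.

Let $\cI_t$ be the information generated by $y_0$ and by all $\delta_s$, $\delta_s\bar z_s$ and $e_s$ with $s\le t$. Without an attack, decoding is exact. Then $\gamma_t$ is the ordinary Kalman innovation, with density $\varphi_{\Gamma_t}$ given $\cI_{t-1}$. Let $f_t$ be its density given $\cI_{t-1}$ under attack. Since $\delta_t$ is independent of $(\cI_{t-1},\gamma_t)$, conditioning further on $\delta_t=1$ changes neither density. As in~\cite{mdn}, a lost packet contributes zero, so the conditional KLD is
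\begin{equation*}
D_t:=\delta_t\,D(f_t,\varphi_{\Gamma_t}).
\end{equation*}

\begin{remark}[Agreement with~\cite{mdn}]\label{rem:law}
The density $f_t$ is the one found in \cite[Theorem~1]{mdn}. To see this, fix the reception history. If $t_a\le\tau_t$, then
\[
z_t^a=A_a^{k_t}\bar z_{\tau_t}+\sum_{i=0}^{k_t-1}A_a^iw^a_{t-1-i},
\]
and the sum is independent of $\cI_{t-1}$. By~\eqref{eq:gamma}, $f_t$ is the density of
\[
\cN\Bigl(m_t+A_a^{k_t}\bar z_{\tau_t},\ \sum_{i=0}^{k_t-1}A_a^iQ_a(A_a^i)^\top\Bigr),
\]
called $f^f_{\tilde\gamma_t}$ in~\cite{mdn}. If $\tau_t<t_a\le t$, then $z_t^a$ is independent of $\cI_{t-1}$ and the law is $\cN(m_t,\Sigma_z)$. These formulas only match our notation to that of~\cite{mdn}; the proofs do not use them.
\end{remark}

\section{Statistical Performance Analysis}\label{sec:stat}
From now on, expectations are taken under attack. For $t>t_a$, let $\cF:=\{t_a\le\tau_t\}$ be the event that the last received packet is falsified, and write $\E_\cF[\cdot]:=\E[\,\cdot\mid\cF]$. This event occurs exactly when $\delta_{t_a},\dots,\delta_{t-1}$ are not all zero, so it has positive probability.

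\subsection{The Filter in Steady State}
\begin{assumption}[Riccati equations]\label{ass:ric}
The pair $(A,C)$ is detectable, $(A,Q^{1/2})$ is stabilisable, and the modified algebraic Riccati equation
\begin{equation}\label{eq:mare}
\bar P=A\bar PA^\top+Q-\bar\delta A\bar PC^\top\bar\Gamma^{-1}C\bar PA^\top,
\end{equation}
where $\bar\Gamma:=C\bar PC^\top+R$, has a stabilising solution $\bar P\succeq0$.
\end{assumption}

Stabilising has its usual mean-square meaning~\cite{zheng}. With $\bar G:=A\bar PC^\top\bar\Gamma^{-1}$, the linear map
\[
\cL(X):=(1-\bar\delta)AXA^\top+\bar\delta(A-\bar GC)X(A-\bar GC)^\top
\]
on symmetric matrices satisfies $\rho(\cL)<1$.\footnote{The term is not defined in~\cite{mdn}, but this reading excludes no solution $\bar P\succeq0$. A linear map that preserves the semidefinite cone has an eigenvector in that cone for its spectral radius \cite[Ch.~1]{berman}. So the adjoint satisfies $\cL^*(W)=rW$ with $r=\rho(\cL)$ and $0\ne W\succeq0$. Suppose $r\ge1$. Write~\eqref{eq:mare} as $\bar P=\cL(\bar P)+Q+\bar\delta\bar GR\bar G^\top$ and take the trace against $W$. This gives $WQ^{1/2}=0$ and $W\bar G=0$. Hence $H^\top WH=rW$ for every $H=A+Q^{1/2}J$. Choosing $J$ with $\rho(H)<1$ forces $W=0$, a contradiction.}

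Let $P^\star$ be the stabilising solution of~\eqref{eq:mare} with $\bar\delta=1$, and put $\Gamma^\star:=CP^\star C^\top+R$. We use one textbook fact about it. For $(A,C)$ detectable, $(A,Q^{1/2})$ stabilisable and $R\succ0$, this solution exists, and the recursion~\eqref{eq:ric} with all $\delta_t=1$ converges to it from every $P_1\succeq0$ \cite[Ch.~4]{anderson}.

\begin{lemma}[Covariance bounds]\label{lem:cov}
Under Assumption~\ref{ass:noise}:
\begin{enumerate}
\item[(i)] $\E_\cF[P_t]\preceq\E[P_t]$ whenever $t>t_a$.
\item[(ii)] If Assumption~\ref{ass:ric} also holds, there are deterministic matrices $P_t^\star\to P^\star$ and $\bar P_t\to\bar P$, not depending on $t_a$, such that $0\preceq P_t^\star\preceq P_t$ for every reception history and $\E[P_t]\preceq\bar P_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

Part~(ii) contains the two assertions about $\bar P$ and $P^\star$ made in the statement of \cite[Theorem~3]{mdn}. In that paper, \emph{steady state} means that these bounds are used with their limiting values:
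\begin{equation}\label{eq:ss}
P^\star\preceq P_t\ \text{ almost surely},\qquad \E[P_t]\preceq\bar P .
\end{equation}

\subsection{Detectability of the Attack}
Put $N:=CB\Sigma_eB^\top C^\top$ and $S:=Q_a+N$. The worst-case expected KLD of~\cite{mdn} is
\begin{equation*}
\WKLD:=\frac{\bar\delta}{2}\Bigl(\tr(\bar\Gamma^{-1}S)-p+\log\frac{|\Gamma^\star|}{|\Sigma_z|}\Bigr).
\end{equation*}

\begin{theorem}[Worst-case expected KLD]\label{thm:main}
Suppose that Assumption~\ref{ass:noise} holds and that $t>t_a$.
\begin{enumerate}
\item[(i)] \emph{Finite time.} If deterministic matrices $\Gamma_-,\Gamma_+\succ0$ satisfy $\Gamma_-\preceq\Gamma_t$ almost surely and $\E[\Gamma_t]\preceq\Gamma_+$, then
\begin{equation}\label{eq:finite}
\E_\cF[D_t]\ge\frac{\bar\delta}{2}\Bigl(\tr(\Gamma_+^{-1}S)-p+\log\frac{|\Gamma_-|}{|\Sigma_z|}\Bigr).
\end{equation}
\item[(ii)] \emph{Steady state.} If Assumption~\ref{ass:ric} also holds, then in the steady state~\eqref{eq:ss},
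\begin{equation}\label{eq:main}
\E_\cF[D_t]\ge\WKLD .
\end{equation}
Without assuming~\eqref{eq:ss}, for every initial covariance,
\begin{equation}\label{eq:limit}
\liminf_{t\to\infty}\ \min_{1\le t_a<t}\E_\cF[D_t]\ge\WKLD .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Inequality~\eqref{eq:main} is \cite[Theorem~3]{mdn}. Inequality~\eqref{eq:limit} is the same theorem with steady state read as a limit. The further assumptions of~\cite{mdn}, on the eavesdropper, on the spectrum of $M$ and that $\bar\delta>1/2$, are not needed.

\begin{remark}[What the bound measures]\label{rem:drift}
The proof shows that the right-hand side of~\eqref{eq:finite} is already a lower bound on $\E_\cF[\delta_t\ell_t]$, where
\begin{equation}\label{eq:ell}
\ell_t:=\log\frac{\varphi_{\Sigma_z}(\bar z_t)}{\varphi_{\Gamma_t}(\gamma_t)} .
\end{equation}
This is the log-likelihood ratio of a detector that treats forged packets as white noise. Such a detector needs to know only $\Sigma_z$ about the attacker, and it makes no distinction between genuine and falsified references.
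\end{remark}

\begin{remark}[Non-Gaussian attacks and watermarks]
The proof uses $z^a_{t_a}$, $w^a_t$ and $e_t$ only through their independence, zero means and covariances. Theorem~\ref{thm:main} therefore holds for any laws with these properties, with the usual convention that the KLD is $+\infty$ when the attacked law has no density.
\end{remark}

\section{CONCLUSIONS}\label{sec:con}
The worst-case expected KLD bound of~\cite{mdn} rests on two properties of the attacked system. The raw forged packet has covariance $\Sigma_z$, and the innovation contains a fresh noise of covariance $Q_a+N$. Gibbs' inequality exploits the first and a completed square exploits the second. Packet losses enter through the factor $\bar\delta$ and the bounds on the filter covariance. Like the original, the result concerns the KLD and asserts no bound on the detection delay.

\section{APPENDIX}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
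There are finitely many reception histories up to time $t$. For each of them, all signals are affine in the random vectors of Assumption~\ref{ass:noise}. Hence all the quadratic forms below are integrable.

\emph{Step 1 (Gibbs' inequality).} Given $\cI_{t-1}$, the function $q(\gamma):=\varphi_{\Sigma_z}(\gamma-m_t)$ is a probability density. By~\eqref{eq:gamma} and~\eqref{eq:ell},
\[
D(f_t,\varphi_{\Gamma_t})-\E[\ell_t\mid\cI_{t-1}]=D(f_t,q)\ge0 .
\]
The event $\cF$ belongs to $\cI_{t-1}$, and $\delta_t$ is independent of $\cI_{t-1}$. Therefore $\E_\cF[D_t]\ge\bar\delta\,\E_\cF[\ell_t]$, where
\begin{equation}
2\ell_t=\gamma_t^\top\Gamma_t^{-1}\gamma_t-(z_t^a)^\top\Sigma_z^{-1}z_t^a+\log\frac{|\Gamma_t|}{|\Sigma_z|}.\tag{A.1}
\end{equation}
Since $z^a_t$ is independent of $\cF$, the second quadratic form has mean $p$. The logarithm is at least $\log(|\Gamma_-|/|\Sigma_z|)$. Only the first term remains.

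\emph{Step 2 (one square).} Let $\eta:=w^a_{t-1}-CBe_{t-1}$, which has mean zero and covariance $S$. By~\eqref{eq:attack}--\eqref{eq:m},
\[
\gamma_t-\eta=A_az^a_{t-1}+M^{k_t}y^d_{\tau_t}-C(A+BL)\hat x_{t-1|t-1}.
\]
Neither $w^a_{t-1}$ nor $e_{t-1}$ affects a packet or a filtered estimate before time $t$. So $\eta$ is independent of $(\gamma_t-\eta,\Gamma_t,\cF)$. Put $b:=\Gamma_+^{-1}\eta$. Expanding $(\gamma_t-\Gamma_tb)^\top\Gamma_t^{-1}(\gamma_t-\Gamma_tb)\ge0$ gives
\begin{align}
\E_\cF[\gamma_t^\top\Gamma_t^{-1}\gamma_t]
&\ge\E_\cF[\,2b^\top\gamma_t-b^\top\Gamma_tb\,]\nonumber\\
&=\E\bigl[\,2b^\top\eta-b^\top\E_\cF[\Gamma_t]\,b\,\bigr]\nonumber\\
&\ge\E[\,2b^\top\eta-b^\top\Gamma_+b\,]=\tr(\Gamma_+^{-1}S).\tag{A.2}
\end{align}
The second line uses this independence and $\E[b]=0$. The third uses $\E_\cF[\Gamma_t]\preceq\E[\Gamma_t]\preceq\Gamma_+$, from Lemma~\ref{lem:cov}(i). Together with Step~1, this proves~\eqref{eq:finite}.

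For~\eqref{eq:main}, take $\Gamma_-=\Gamma^\star$ and $\Gamma_+=\bar\Gamma$. For~\eqref{eq:limit}, take $\Gamma_-=CP_t^\star C^\top+R$ and $\Gamma_+=C\bar P_tC^\top+R$, from Lemma~\ref{lem:cov}(ii). The right-hand side of~\eqref{eq:finite} then does not depend on $t_a$ and tends to $\WKLD$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cov}}\label{app:cov}
\emph{Part (i).} Let $U$ be the result of applying $X\mapsto AXA^\top+Q$ to $P_{t_a}$ a total of $t-t_a$ times. By~\eqref{eq:ric}, $U-P_t$ is positive semidefinite and vanishes outside $\cF$. Hence
\[
\E_\cF[U-P_t]=\E[U-P_t]/\mathbb{P}(\cF)\succeq\E[U-P_t].
\]
The matrix $U$ depends only on receptions before $t_a$, so $\E_\cF[U]=\E[U]$, and the claim follows.

\emph{Part (ii).} The map
\[
\Phi(G,P):=(A-GC)P(A-GC)^\top+GRG^\top+Q
\]
is affine and nondecreasing in $P$. For $P\succeq0$, put $\Gamma=CPC^\top+R$ and $G_P=APC^\top\Gamma^{-1}$. Then
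\[
\Phi(G,P)=\Phi(G_P,P)+(G-G_P)\Gamma(G-G_P)^\top,
\]
so $G_P$ is the minimising gain. Equation~\eqref{eq:ric} reads $P_{t+1}=\Phi(\delta_tG_{P_t},P_t)$, and~\eqref{eq:mare} reads $\bar P=\E[\Phi(\delta_t\bar G,\bar P)]$.

Let $P_t^\star$ be the lossless recursion started at $P_1$, which converges to $P^\star$. If $P_t\succeq P_t^\star$, then
\[
P_{t+1}\succeq\Phi(\delta_tG_{P_t},P^\star_t)\succeq P^\star_{t+1}.
\]
This proves the lower bound by induction.

For the upper bound, $P_{t+1}\preceq\Phi(\delta_t\bar G,P_t)$ and $\delta_t$ is independent of $P_t$, so
\[
\E[P_{t+1}]-\bar P\preceq\cL\bigl(\E[P_t]-\bar P\bigr).
\]
Since $\cL$ preserves order, $\E[P_t]\preceq\bar P_t:=\bar P+\cL^{t-1}(P_1-\bar P)$. Finally, $\bar P_t\to\bar P$ because $\rho(\cL)<1$. \hfill$\blacksquare$

\end{document}
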